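# The Price of Intersections (Tight Worst-Case Risk of Every Bagging Design in Euclidean Convex Learning)

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging trains a learner on overlapping subsets of one sample and averages the outputs. We determine, up to absolute constants, how the overlaps govern the worst-case expected excess risk in stochastic convex optimization. The loss is convex and Lipschitz, the domain lies in a Euclidean unit ball of arbitrary dimension, and the base learner is an empirical risk minimizer (ERM) that ignores the order of its input. Our formula covers every weighted family of subsets and every level of smoothness. It depends only on the sizes and pairwise intersections of the subsets, and its lower bound applies to every ERM. Without smoothness, disjoint subsets of $N$ samples cannot beat the rate $N^{-1/4}$, while windows shifted by one sample at a time attain the optimal $N^{-1/2}$. Averaging such windows is also optimal, up to constants, among all adaptive methods that see only the outputs of a given number of ERM calls.

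## Introduction

Bagging (Breiman 1996) would ideally give each base predictor a fresh training set. In practice the training sets, or *blocks*, are cut from a single pool of $N$ samples, and they intersect. Papakonstantinou, Xu and Cao (2014) asked what these intersections do to prediction accuracy. They proposed choosing the blocks as a combinatorial design, and compared this with random bagging in mean square error under assumptions on the base learner. They left open which bagging-like method is optimal.

We answer both questions for Euclidean stochastic convex optimization, in the worst case and up to constant factors. This setting is a demanding test of bagging. The optimal excess risk is of order $N^{-1/2}$ in every dimension, yet a single ERM can have constant excess risk (Shalev-Shwartz et al. 2009). Whatever the ensemble learns in such a problem, it owes to its design.

**Toy example** Let $N$ be even, and consider two designs, each with $N$ blocks of size $N/2$. The first repeats two complementary halves of the pool $N/2$ times each. The second consists of the $N$ cyclic intervals of length $N/2$. In both, every sample lies in half of the blocks, so both have the smallest possible average intersection. Nevertheless, our results show that the worst-case excess risk of averaged ERMs is $\Theta(1)$ for the first design and $\Theta(N^{-1/2})$ for the second. The average intersection is therefore the wrong statistic for this problem.

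Three lines of earlier work are closest to ours.

The first studies the variance of an ensemble. The theory of incomplete U-statistics expresses it through pairwise intersections (Hoeffding 1948; Blom 1976; Lee 1982), as does the analysis of Papakonstantinou et al. We use the same decomposition, but for a different quantity. With blocks of size $N/2$ the variance can stay of constant order for every design, as it does for the sign of a sample mean. Variance alone therefore cannot explain the toy example.

The second studies ERMs under convex losses. A worst-case ERM needs a number of samples roughly linear in the dimension (Feldman 2016; Carmon, Livni and Yehudayoff 2024), and all ERMs can fail at once (Shalev-Shwartz et al. 2009; Burla and Livni 2026). Averaging over disjoint blocks has been analyzed under strong convexity and smoothness conditions (Zhang, Duchi and Wainwright 2013).

The third gives guarantees for particular ensembles. Bagging and the majority of three disjoint ERMs are optimal realizable PAC learners (Larsen 2023; Rawal and Zhivotovskiy 2026). Soloff, Barber and Willett (2024a; 2024b) prove that symmetric random resampling stabilizes any bounded learner, including learners with outputs in a Hilbert space. Barber and Samworth (2026) bound the stability of general ensembling schemes by an operator norm. For uniformly random blocks and Lipschitz losses, our upper bound can also be extracted from the theorem of Soloff et al. by a short convexity argument, and we claim no novelty for that case. To our knowledge, no earlier result determines the risk of an *arbitrary* design.

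Here is our first theorem for blocks of equal size. The formal version allows any sizes and weights.

**Theorem 1** (informal statement). *Let all blocks have size $b$. Draw two blocks $L,L'$ independently from the design, possibly drawing the same one twice, and put*

$$\kappa^2=\max_{k\ge1}\frac{\mathbb P(|L\triangle L'|<k)}{k}.$$

*For convex, 1-Lipschitz, $\beta$-smooth losses on a subset of a Euclidean unit ball, the worst-case expected excess risk of averaged order-blind ERMs is of order*

$$b^{-1/2}+\min\{\kappa,\ \beta\kappa^2\}.$$

*The case $\beta=\infty$ means that no smoothness is assumed.*

The loss need not be quadratic, yet intersections of three or more blocks affect the risk only by a constant factor. Moreover, the only harmful feature of a design with large blocks is an excess of near-duplicate pairs. For $m\le b$, a sequence of $m$ windows, each shifted by one sample from the last, matches ideal bagging with $m$ independent blocks up to constants. The windows use $b+m-1$ samples in place of $mb$.

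Our second theorem concerns the optimal method.

**Theorem 2** (informal statement). *In the same setting, consider all methods that make $m$ adaptive calls to an order-blind ERM on subsets of the pool and see only the returned vectors. The best worst-case expected excess risk is of order $N^{-1/2}+\min\{m^{-1/2},\beta/m\}$, and averaging over windows attains it.*

## Notation and terminology

An *instance* consists of a compact convex subset $W$ of the Euclidean unit ball in some $\mathbb R^d$, a distribution $\mathcal D$, and a loss $f(w,z)$ that is convex and 1-Lipschitz in $w\in\mathbb R^d$. It is *$\beta$-smooth* if each $\nabla f(\cdot,z)$ is $\beta$-Lipschitz. Every instance counts as $\infty$-smooth. The risk is $F(w)=\mathbb E_{z\sim\mathcal D}f(w,z)$, assumed finite, and $F^*=\min_WF$. All maps are assumed measurable.

The pool $z_1,\dots,z_N$ and a test point $z_0$ are i.i.d. from $\mathcal D$. For an index set $L$ we write $z_L=(z_i)_{i\in L}$. A *learner* $\varphi$ maps nonempty samples to $W$. It is an *ERM* if $\varphi(z_L)$ minimizes $\sum_{i\in L}f(\cdot,z_i)$ over $W$, and it is *order-blind* if it is a symmetric function of its input.

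Order-blindness is easy to enforce. Attach an independent random key and seed to every sample, sort each block by key, and let the learner use the seed of its first sample. Any ERM, even a randomized one, then becomes order-blind on the enlarged sample space.

A *design* $\mathcal S$ consists of nonempty sets $L_1,\dots,L_m\subseteq[N]$ and weights $\mu_l\ge0$ that sum to one. Its output is

$$\hat w=\sum_l\mu_l\,\varphi(z_{L_l}).$$

We write $R_\beta(\mathcal S)$ for the supremum of $\mathbb EF(\hat w)-F^*$ over all $\beta$-smooth instances, in all dimensions, and all order-blind ERMs.

Let $L,L'$ be independent blocks drawn according to $\mu$, and let $\delta=|L\triangle L'|$. The two parameters of a design are

$$\sigma=\mathbb E|L|^{-1/2},\qquad \kappa^2=\sup_a\ \mathbb E\sum_{k>\delta}\frac{a_k(|L|)\,a_k(|L'|)}{k}.\tag{1}$$

Here $k$ runs over positive integers, and the supremum is over arrays $a_k(n)\ge0$ with $\sum_ka_k(n)^2\le1$ for every $n$. One can think of $a_k(n)^2$ as the share of its norm that a learner with $n$ samples spends at Hamming scale $k$.

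Since $\delta\le N$, Cauchy–Schwarz lets us merge all $k>N$ into $k=N+1$ without decreasing the value. The supremum is therefore attained by an array supported on $k\le N+1$. The symbol $\asymp$ denotes equality up to absolute constant factors.

## The window design and its properties

We begin with the combinatorics of $\kappa$.

**Lemma 1** (Basic estimates). *Every design satisfies*

$$\max_k\frac{\mathbb P(\delta<k)}k\ \le\ \kappa^2\ \le\ \mathbb E\frac1{1+\delta},$$

*with equality on the left if all blocks have the same size. Moreover, $\kappa^2\ge\max\{1/m,\,1/(N+1)\}$ and $\sigma\kappa\ge T^{-1/2}$, where $T=\sum_l|L_l|$.*

*Proof.* For the left inequality, put all of $a$ on one value of $k$. If the sizes are equal, (1) is the supremum of $\sum_ka_k^2\,\mathbb P(\delta<k)/k$ subject to $\sum_ka_k^2\le1$, which gives equality. For the right inequality, use $1/k\le1/(1+\delta)$ and Cauchy–Schwarz.

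The choice $k=1$ gives $\kappa^2\ge\sum_l\mu_l^2\ge1/m$, and $k=N+1$ gives $\kappa^2\ge1/(N+1)$. Finally, Hölder's inequality gives

$$1=\sum_l\big(\mu_l|L_l|^{-1/2}\big)^{1/2}\,(\mu_l^2)^{1/4}\,|L_l|^{1/4}\le\sigma^{1/2}\kappa^{1/2}T^{1/4}.\qquad\square$$

**Algorithm 1** Window design

> **Input:** pool size $N$, block size $b\le N$, budget $m$
> Set $m_*=\min\{m,\ b+1,\ N-b+1\}$.
> **for** $l=1$ **to** $m_*$ **do** $L_l\leftarrow\{l,l+1,\dots,l+b-1\}$
> **Output:** these blocks, with equal weights.

**Lemma 2** (Windows are optimal within a factor of two). *Every design with at most $m$ blocks of size $b$ has $\kappa^2\ge1/(2m_*)$. The window design has $\kappa^2=1/m_*$. If $m$ blocks of size $b$ are drawn independently and uniformly and are weighted equally, then $\mathbb E\kappa^2\le3/m_*$.*

*Proof.* Put $r=\min\{b,N-b\}$. Always $\delta\le2r$, so Lemma 1 gives $\kappa^2\ge\max\{1/m,1/(2r+1)\}\ge1/(2m_*)$.

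For windows, $|L_l\triangle L_{l'}|=2|l-l'|$. At most $k$ integers $j$ satisfy $2|j|<k$, so $\mathbb P(\delta<k)\le k/m_*$, with equality at $k=1$.

For two independent uniform blocks, $H=|L\setminus L'|$ is hypergeometric. By Vandermonde's identity,

$$\mathbb E\frac1{1+H}=\sum_{j\ge0}\frac{\binom{N-b+1}{j+1}\binom b{b-j}}{(N-b+1)\binom Nb}\le\frac{N+1}{(N-b+1)(b+1)}\le\frac2{r+1}.$$

Since $\delta=2H$, the upper bound in Lemma 1 gives $\mathbb E\kappa^2\le1/m+2/(r+1)\le3/m_*$. $\square$

## A replacement inequality for arbitrary designs

The usual way to prove generalization is to exchange the test point with one sample of the pool (Bousquet and Elisseeff 2002). An arbitrary design has no symmetry between the samples of the pool. We instead make a separate exchange inside every block.

**Definition 1** (Exposed ensemble). *Write $L-i+0$ for $(L\setminus\{i\})\cup\{0\}$. The exposed ensemble is*

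$$w'=\sum_l\mu_l\,\frac1{|L_l|}\sum_{i\in L_l}\varphi(z_{L_l-i+0}).$$

Every predictor in $w'$ has been trained on the test point. A single predictor may move a long way when this happens, but the average cannot.

**Theorem 3** (Replacement inequality). *For every design and every order-blind learner with values in the unit ball,*

$$\mathbb E\|w'-\hat w\|^2\le4\sigma^2+20\kappa^2.$$

*Proof.* We apply the decomposition of Hoeffding (1948) to each coordinate. For $|L|=n$ it reads

$$\varphi(z_L)=\sum_{A\subseteq L}h_{n,|A|}(z_A),$$

where each $h_{n,c}$ is symmetric and has mean zero in each argument separately. Terms indexed by different sets $A$ are orthogonal in $L^2$, even when they come from different values of $n$. The numbers $v_{n,c}=\binom nc\mathbb E\|h_{n,c}\|^2$ satisfy $\sum_cv_{n,c}=\mathbb E\|\varphi\|^2\le1$.

*Step 1: the covariance of two blocks.* Let $X_L=\frac1n\sum_{i\in L}\varphi(z_{L-i+0})-\varphi(z_L)$, so that $w'-\hat w=\sum_l\mu_lX_{L_l}$. A set $A\subseteq L$ survives $n-|A|$ of the $n$ exchanges. Hence

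$$X_L=\sum_{c=1}^n\Bigg[\frac{n-c+1}n\sum_{\substack{A\subseteq L\\|A|=c-1}}h_{n,c}(z_{A\cup\{0\}})-\frac cn\sum_{\substack{A\subseteq L\\|A|=c}}h_{n,c}(z_A)\Bigg].$$

Fix blocks $L,L'$ of sizes $n\le n'$. Put $I=|L\cap L'|$ and $\rho=I/\sqrt{nn'}$, with the convention $0^0=1$. By orthogonality and Cauchy–Schwarz,

$$\mathbb E\langle X_L,X_{L'}\rangle\le\sum_{c=1}^n\sqrt{\frac{v_{n,c}v_{n',c}}{\binom nc\binom{n'}c}}\left[\frac{(n-c+1)(n'-c+1)}{nn'}\binom I{c-1}+\frac{c^2}{nn'}\binom Ic\right].$$

We have $\binom Ij\le(I/n)^j\binom nj$, and likewise for $n'$, so $\binom Ij\le\rho^j\sqrt{\binom nj\binom{n'}j}$. Also $\binom n{c-1}=\frac c{n-c+1}\binom nc$ and $c\le\sqrt{nn'}$. Applying these to the two terms in the bracket gives

$$\mathbb E\langle X_L,X_{L'}\rangle\le2\sum_{c=1}^n\sqrt{v_{n,c}v_{n',c}}\ \frac{c\,\rho^{c-1}}{\sqrt{nn'}}.\tag{2}$$

*Step 2: from degrees to Hamming scales.* Define $q_{n,c}(k)=s^2ke^{-sk}$, where $s=c/(8n)$. Then

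$$\sum_{k\ge1}q_{n,c}(k)=\frac{s^2}{4\sinh^2(s/2)}\le1.$$

With $\delta=|L\triangle L'|$, we claim that

$$\frac{c\,\rho^{c-1}}{\sqrt{nn'}}\le\frac2{\sqrt{nn'}}+10\sum_{k>\delta}\frac{\sqrt{q_{n,c}(k)\,q_{n',c}(k)}}k.\tag{3}$$

For $c=1$ this is immediate. If $n'>2n$, then $\rho<2^{-1/2}$, so $c\rho^{c-1}\le2$ and (3) holds again.

It remains to treat $c\ge2$ and $n'\le2n$. Put $s'=c/(8n')$ and $\bar s=(s+s')/2$, so that $\bar s\le c/(4n')$. Since

$$\rho^2=\Big(1-\frac{|L\setminus L'|}n\Big)\Big(1-\frac{|L'\setminus L|}{n'}\Big)\le e^{-\delta/n'},$$

we get $\rho^{c-1}\le e^{-c\delta/(4n')}\le e^{-\bar s\delta}$.

Next, $\bar s\le1/8$ gives $e^{\bar s}-1\le1.1\,\bar s$, and $s'\le s\le2s'$ gives $\bar s\le1.1\sqrt{ss'}$. The sum in (3) therefore equals

$$\frac{ss'\,e^{-\bar s\delta}}{e^{\bar s}-1}\ \ge\ \frac{\sqrt{ss'}}{1.21}\,\rho^{c-1}\ \ge\ \frac{c\,\rho^{c-1}}{10\sqrt{nn'}}.$$

This proves (3).

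*Step 3: summation.* Set $a_k(n)^2=\sum_{c=1}^nv_{n,c}\,q_{n,c}(k)$. This array is admissible in (1). Substitute (3) into (2) and apply Cauchy–Schwarz in $c$:

$$\mathbb E\langle X_L,X_{L'}\rangle\le\frac4{\sqrt{nn'}}+20\sum_{k>\delta}\frac{a_k(n)\,a_k(n')}k.$$

Averaging over $L$ and $L'$ completes the proof. $\square$

## The price of intersections

**Theorem 1** (formally stated). *Let $\mathcal S$ be any design, let $\beta\in(0,\infty]$, and put $\Phi=\sigma+\min\{\kappa,\beta\kappa^2\}$.*

*(i) On every $\beta$-smooth instance, every order-blind ERM satisfies $\mathbb EF(\hat w)-F^*\le24\,\Phi$.*

*(ii) There is a finite-dimensional $\beta$-smooth instance on which every ERM, order-blind or not, satisfies $\mathbb EF(\hat w)-F^*\ge\Phi/100$.*

*In particular, $R_\beta(\mathcal S)\asymp\Phi$.*

### Few near-duplicates $\Longrightarrow$ every order-blind ERM generalizes

*Proof of (i).* For $i\in L$, the pairs $(\varphi(z_{L-i+0}),z_0)$ and $(\varphi(z_L),z_i)$ have the same law. So for any $g$ that is convex in its first argument,

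$$\mathbb E\,g(w',z_0)\le\sum_l\mu_l\,\mathbb E\,\frac1{|L_l|}\sum_{i\in L_l}g(\varphi(z_{L_l}),z_i).\tag{4}$$

Take $g=f$, and let $w^*$ minimize $F$ on $W$. Comparing each ERM with $w^*$ shows that the right side of (4) is at most $F^*$. Now $\mathbb EF(\hat w)=\mathbb Ef(\hat w,z_0)$ and $f$ is 1-Lipschitz, so Theorem 3 gives

$$\mathbb EF(\hat w)-F^*\le\mathbb E\|w'-\hat w\|\le2\sigma+5\kappa.\tag{5}$$

For $\beta<\infty$ we also use the Bregman divergence at $w^*$, as in Carmon, Livni and Yehudayoff (2024). Put $\gamma(z)=\nabla f(w^*,z)$ and $\bar\gamma=\mathbb E\gamma(z)$, and let

$$D(w,z)=f(w,z)-f(w^*,z)-\langle\gamma(z),w-w^*\rangle.$$

Then

$$F(w)-F^*=\mathbb E_zD(w,z)+\langle\bar\gamma,w-w^*\rangle,$$

and the last term is nonnegative on $W$ by the optimality of $w^*$.

The function $D(\cdot,z)$ is convex, nonnegative and $\beta$-smooth on $\mathbb R^d$. A gradient step of length $1/\beta$ therefore shows the self-bounding property $\|\nabla D\|^2\le2\beta D$ (cf. Srebro, Sridharan and Tewari 2010). With $t=\|\hat w-w'\|$, it follows that

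$$D(\hat w,z_0)\le D(w',z_0)+t\sqrt{2\beta D(w',z_0)}+\tfrac\beta2t^2\le2D(w',z_0)+\beta t^2.$$

For a block $L$, let $\gamma_L$ be the average of $\gamma(z_i)$ over $i\in L$. The ERM property gives

$$\frac1{|L|}\sum_{i\in L}D(\varphi(z_L),z_i)+\langle\bar\gamma,\varphi(z_L)-w^*\rangle\le\langle\bar\gamma-\gamma_L,\varphi(z_L)-w^*\rangle\le2\|\bar\gamma-\gamma_L\|.$$

The right side has expectation at most $2|L|^{-1/2}$. Using (4) with $g=D$, we obtain

$$\mathbb ED(w',z_0)+\mathbb E\langle\bar\gamma,\hat w-w^*\rangle\le2\sigma.$$

Both terms are nonnegative, so Theorem 3 yields

$$\mathbb EF(\hat w)-F^*\le4\sigma+\beta(4\sigma^2+20\kappa^2).\tag{6}$$

If $\kappa\le\sigma$, then (5) is at most $7\sigma$. Otherwise, (5) and (6) give the bound $\min\{7\kappa,\ 4\sigma+24\beta\kappa^2\}$. In both cases the excess risk is at most $24\Phi$. $\square$

The argument for (5) applies to any order-blind learner: the expected risk of the ensemble exceeds the expected average training loss of its members by at most $2\sigma+5\kappa$. If each ERM is computed only to accuracy $\eta$, the bound in (i) increases by at most $2\eta$.

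### Small blocks or many near-duplicates $\Longrightarrow$ every ERM can fail

Let $\psi(t)=\beta t^2/2$ for $0\le t\le1/\beta$, and $\psi(t)=t-1/(2\beta)$ for larger $t$. When $\beta=\infty$, let $\psi(t)=t$. We use three standard facts.

- The function $\psi$ is increasing, and $\psi(t)/t^2$ is nonincreasing.
- We have $\psi(t)\ge\frac12\min\{t,\beta t^2\}$.
- For a closed convex set $C$, the function $\psi(\operatorname{dist}(\cdot,C))$ is convex, 1-Lipschitz and $\beta$-smooth. For finite $\beta$, its gradient at $w$ is the projection of $\beta(w-\operatorname{proj}_Cw)$ onto the unit ball.

Part (ii) follows from the next two lemmas, since $\max\{\sigma,\psi(\kappa)\}/32\ge\Phi/96$. In both lemmas, $M=4N^2$. Then $N+1$ independent uniform elements of $[M]$ are distinct with probability at least $3/4$.

**Lemma 3** (Small blocks). *There is an instance with a linear loss on which every ERM has $\mathbb EF(\hat w)-F^*\ge\sigma/32$.*

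*Proof.* Let $\mathcal D$ be uniform on $[M]$, and set

$$W=\{(x,y)\in\mathbb R\times\mathbb R^M:\ 0\le y_z\le x\le\tfrac12\ \text{for all }z,\ \ \|y\|\le\tfrac12\},\qquad f((x,y),z)=\frac x4-\frac{y_z}2.$$

Suppose that the pool has distinct elements. On a block of size $n$, the empirical risk is at least

$$\frac x4-\frac12\min\Big\{x,\frac1{2\sqrt n}\Big\}.$$

Its unique minimizer has $x=1/(2\sqrt n)$, with $y_z=x$ on the elements of the block and $y_z=0$ elsewhere.

Thus $\hat w=(\hat x,\hat y)$ has $\hat x=\sigma/2$ and $\sum_z\hat y_z\le N\hat x$. Consequently

$$F(\hat w)\ge\hat x\Big(\frac14-\frac N{2M}\Big)\ge\frac\sigma{16},$$

while $F^*\le F(0)=0$. This event has probability at least $3/4$, and the excess risk is always nonnegative. $\square$

The next construction builds on an idea of Shalev-Shwartz et al. (2009): an ERM can overfit along a coordinate that its sample leaves unconstrained. Here the coordinates are arranged so that nearby blocks often choose the same one.

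**Lemma 4** (Near-duplicates). *There is a $\beta$-smooth instance with unique empirical minimizers on which $\mathbb EF(\hat w)-F^*\ge\psi(\kappa)/32$.*

*Proof.* Fix an array $a$ that attains (1) and is supported on $k\le N+1$.

*The instance.* A sample is $z=(x,\tau_1,\dots,\tau_{N+1})$. Its coordinates are independent, with $x$ uniform on $[M]$ and $\tau_k$ uniform on $[2k]$. We call $\tau_k(z)$ the *color* of $z$ at scale $k$.

For a set $B$ of between 1 and $N$ points of the sample space, let $B_{k,t}=\{z\in B:\tau_k(z)=t\}$. Take an orthonormal family with one vector $e_B$ for each such $B$, and one vector $e_{k,t,A}$ for each scale $k$, color $t$ and set $A$ of at most $N$ points. Define

$$y(B)=\frac12\Bigg(e_B+\sum_{k=1}^{N+1}\frac{a_k(|B|)}{\sqrt{2k}}\sum_{t=1}^{2k}e_{k,t,B_{k,t}}\Bigg).$$

These vectors are linearly independent, and $\|y(B)\|^2\le1/2$. Let $W$ be the unit ball, and set

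$$C_z=\operatorname{conv}\big(\{0\}\cup\{y(B):z\in B\}\big),\qquad f(w,z)=\psi(\operatorname{dist}(w,C_z)).$$

Then $F^*=F(0)=0$. If $B$ is the set of values that occur in a block, then $y(B)$ has zero empirical risk on that block. We first analyze the ERM that returns $y(B)$.

*The risk.* Condition on the first coordinates of $z_0,\dots,z_N$ being distinct. This event is independent of the colors. Let $\Pi$ be the orthogonal projection onto the span of those $e_{k,t,A}$ with $t=\tau_k(z_0)$ and $z_0\notin A$.

If $z_0\in B$, then $z_0\in B_{k,\tau_k(z_0)}$ for every $k$, so $\Pi y(B)=0$. Thus $\Pi$ vanishes on $C_{z_0}$, and

$$\operatorname{dist}(\hat w,C_{z_0})\ge\|\Pi\hat w\|.$$

Let $E_k(L,L')$ be the event that no $i\in L\triangle L'$ has $\tau_k(z_i)=\tau_k(z_0)$. This is exactly the event that $L$ and $L'$ use the same coordinate at scale $k$ and color $\tau_k(z_0)$. No block contains the value $z_0$, so

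$$\|\Pi\hat w\|^2=\frac18\,\mathbb E_{L,L'}\sum_k\frac{a_k(|L|)\,a_k(|L'|)}k\,\mathbf 1_{E_k(L,L')}.$$

Let $Y$ be the same expression with the sum restricted to $k>\delta$. Always $0\le Y\le\kappa^2/8$. For $k>\delta$, a union bound gives $\mathbb P(E_k)\ge1-\delta/(2k)\ge1/2$. Hence $\mathbb EY\ge\kappa^2/16$.

Since $\psi(t)/t^2$ is nonincreasing and $\sqrt Y\le\kappa$, we have $\psi(\sqrt Y)\ge Y\psi(\kappa)/\kappa^2$. Removing the conditioning,

$$\mathbb EF(\hat w)-F^*\ge\frac34\cdot\frac{\psi(\kappa)}{16}>\frac{\psi(\kappa)}{32}.\tag{7}$$

*Uniqueness.* The sets $C_z$ are faces of one simplex. The empirical minimizers on a block with value set $B$ therefore form the face $G_B$ spanned by $0$ and the $y(B')$ with $B'\supseteq B$.

Choose a linear functional $\lambda$ with $\lambda(y(B'))=N+1-|B'|$ for all $B'$. On $G_B$, the vertex $y(B)$ beats every other vertex in $\lambda$ by at least 1, and the diameter is at most 2. Thus

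$$\lambda(y(B))-\lambda(w)\ge\tfrac12\|w-y(B)\|\qquad(w\in G_B).$$

It follows that the strictly convex function

$$r(w)=\epsilon\Big(\tfrac14\sqrt{1+\|w\|^2}-\lambda(w)\Big)$$

has $y(B)$ as its unique minimizer on $G_B$. Fix $\epsilon>0$ small enough that $r$ is 1-Lipschitz and $\beta$-smooth.

For $0<\eta<1$, the loss $f_\eta=(1-\eta)f+\eta r$ is 1-Lipschitz, $\beta$-smooth and strictly convex. Its empirical minimizer $y_\eta$ on the block is unique, and $r(y_\eta)\le r(y(B))$. As $\eta\to0$, every limit point of $y_\eta$ lies in $G_B$, so $y_\eta\to y(B)$. There are finitely many possible pools, and $f_\eta\to f$ uniformly on $W$. The strict inequality in (7) therefore persists for small $\eta$. $\square$

**Remark on the dimension** The instance of Lemma 4 has very large dimension. If we ask only that *some* order-blind ERM fail, dimension $O(N^4\log N)$ suffices for $N\ge2$.

Indeed, there are $\exp(O(N^2\log N))$ vectors $y(B)$, and $\kappa^2\ge1/(N+1)$. The lemma of Johnson and Lindenstrauss (1984) maps them linearly into this dimension while preserving all inner products within $\kappa^2/1000$. Squared distances between convex combinations change by at most $\kappa^2/250$. Define the loss and the ERM from the images. The argument for (7), with $(Y-\kappa^2/250)_+$ in place of $Y$, gives excess risk $\Omega(\psi(\kappa))$.

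### The optimal bagging-like method

A *black-box method with $m$ calls* knows $N$, $\beta$ and $W$. Each call names a nonempty set $L\subseteq[N]$, which may depend on earlier answers and on private randomness, and receives $\varphi(z_L)$. After at most $m$ calls, the method outputs any point of $W$. It has no other access to the loss or the data. This model includes adaptive designs, signed weights and nonlinear aggregation.

**Theorem 2** (formally stated). *Let $N\ge2$, $m\ge1$ and $\beta\in(0,\infty]$. The least expected excess risk that a black-box method with $m$ calls can guarantee, over all $\beta$-smooth instances in all dimensions and all order-blind ERMs, is*

$$\asymp\ N^{-1/2}+\min\{m^{-1/2},\ \beta/m\}.$$

*Averaging over Algorithm 1 with $b=\lfloor N/2\rfloor$ attains this bound.*

*Proof.* For the upper bound, Lemma 2 gives $\kappa^2=1/\min\{m,b+1\}$. Thus either $\kappa^2=1/m$ or $\kappa\le\sigma=O(N^{-1/2})$. Apply Theorem 1.

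The lower bound $\Omega(N^{-1/2})$ is the usual two-point argument. Take $W=[-1,1]$ and $f(w,z)=zw$, where $z\in\{\pm1\}$ has mean $\pm\theta$ and $\theta=1/(4\sqrt N)$. By Pinsker's inequality, the two laws of the pool are within total variation $1/2$. The two excess risks of any point sum to $2\theta$. Hence one of the two expected excess risks is at least $\theta/2$.

For the other term, let $\mathcal D$ be uniform on $[2N]$ and let $W$ be the unit ball of $\mathbb R^d$. We let $d\to\infty$ with $N$ and $m$ fixed. Draw independent vectors $u$ and $\xi_B$, for $B\subseteq[2N]$, from $\mathcal N(0,I_d/(4d))$. Set

$$C_z=\operatorname{conv}\big(\{u\}\cup\{u+\xi_B:z\in B\}\big),\qquad f(w,z)=\psi(\operatorname{dist}(w,C_z)).$$

On a block with value set $B$, the learner returns $u+\xi_B$.

Let $\mathcal E$ be the event that $u$ and all the $u+\xi_B$ lie in $W$. Its probability tends to one. On $\mathcal E$, the learner is an order-blind ERM and $F^*=0$. Extend the method arbitrarily to answers outside $W$, and call its output $\tilde w$.

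Condition on the pool and on the method's randomness. A call with a new value set reveals a fresh observation from $\mathcal N(u,I_d/(4d))$, and a repeated value set reveals nothing. So $\tilde w$ is a function of $m$ such observations. Given these, $u$ is Gaussian with covariance $I_d/(4d(m+1))$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure (Anderson 1955). Therefore

$$\|\tilde w-u\|\ge\frac{0.4}{\sqrt{m+1}}$$

with probability tending to one.

With probability at least $1/2$, the value $z_0$ does not occur in the pool. In that case the vectors $\xi_B$ with $z_0\in B$ are independent of $(u,\tilde w)$. There are at most $4^N$ of them, so their inner products with the unit vector along $\tilde w-u$ tend to zero uniformly, in probability. Projecting onto that unit vector gives

$$\operatorname{dist}(\tilde w,C_{z_0})\ge\frac1{3\sqrt{m+1}}$$

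with conditional probability tending to one. Hence

$$\mathbb E[\mathbf 1_{\mathcal E}F(\tilde w)]\ge\Big(\frac12-o(1)\Big)\,\psi\Big(\frac1{3\sqrt{m+1}}\Big).$$

For large $d$, some realization in $\mathcal E$ is thus an instance with expected excess risk $\Omega(\min\{m^{-1/2},\beta/m\})$. $\square$

## Consequences for specific designs

Theorem 1 reduces the comparison of designs to counting. We record three consequences.

**Corollary 1** (Design versus random sampling). *Among designs with at most $m$ blocks of size $b$, the least value of $R_\beta$ is*

$$\asymp\ b^{-1/2}+\min\{m_*^{-1/2},\ \beta/m_*\}.$$

*Windows attain it. So does averaging over $m$ independent uniformly random blocks, with the expectation also taken over the blocks.*

*Proof.* Combine Theorem 1 and Lemma 2. For random blocks, use $\mathbb E\min\{\kappa,\beta\kappa^2\}\le\min\{\sqrt{\mathbb E\kappa^2},\ \beta\,\mathbb E\kappa^2\}$. $\square$

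In this worst-case sense, no design beats random blocks by more than a constant factor. Windows do have a structural advantage: passing from one block to the next takes a single insertion and a single deletion.

Ideal bagging with $m$ blocks is the disjoint design on $mb$ samples, for which $\kappa^2=\max\{1/m,1/(2b+1)\}$. For $m\le b$, this equals the value for $m$ windows on $b+m-1$ samples. That proves the comparison made in the introduction.

**Corollary 2** (All rate-optimal designs of equal block size). *A sequence of designs with equal block sizes $b=b(N)$ has $R_\infty=O(N^{-1/2})$ if and only if $\mathbb P(\delta<k)=O(k/N)$ uniformly in $k$. It has $R_1=O(N^{-1/2})$ if and only if $b=\Omega(N)$ and $\mathbb P(\delta<k)=O(k/\sqrt N)$ uniformly in $k$.*

*Proof.* Apply Theorem 1 and Lemma 1. In the first statement, the choice $k=2b+1$ already forces $b=\Omega(N)$. $\square$

In the toy example, the first design has $\kappa^2=1/2$. The second has $\kappa^2=1/N$, by the count in Lemma 2.

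**Corollary 3** (Intersections are necessary). *Every design of total size $T=\sum_l|L_l|$ has $R_\infty=\Omega(T^{-1/4})$ and $R_1=\Omega(T^{-1/3})$.*

*Proof.* By Lemma 1, $\sigma\kappa\ge T^{-1/2}$ and $\kappa\le1$. Thus $\sigma+\kappa\ge T^{-1/4}$ and $\sigma+\kappa^2\ge T^{-1/3}$. Apply Theorem 1. $\square$

To reach the optimal rate, the average sample must therefore lie in $\Omega(N)$ blocks for Lipschitz losses, and in $\Omega(\sqrt N)$ blocks for 1-smooth losses. Windows match both bounds. Table 1 lists further cases, all computed from Lemmas 1 and 2 and the hypergeometric estimate in the latter's proof.

| Design (equal weights) | $R_\infty$ | $R_1$ |
|---|---|---|
| One block | $1$ | $1$ |
| Disjoint blocks of the best size | $N^{-1/4}$ | $N^{-1/3}$ |
| All blocks of size $N-r$, with $1\le r\le N/2$ | $r^{-1/2}$ | $N^{-1/2}+r^{-1}$ |
| $m\le N/2$ windows of size $\lfloor N/2\rfloor$ | $m^{-1/2}$ | $N^{-1/2}+m^{-1}$ |

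Table 1: Worst-case expected excess risk, up to absolute constants.

## Conclusions and future work

For averaged order-blind ERMs under convex Lipschitz losses in Euclidean space, the two numbers $\sigma$ and $\kappa$ determine the worst-case effect of a design. Large intersections are necessary for the optimal rate. For equal-size blocks of size proportional to $N$, they do harm only when too many pairs of blocks nearly coincide.

Our results are in expectation, hold up to constants, and take the worst case over the dimension. They do not rule out constant-factor gains from design on a particular learner, which is the kind of gain studied by Papakonstantinou et al. We leave open the corresponding laws at high confidence, in a fixed dimension, in other norms, and for blocks with repeated samples. In those settings, intersections of three or more blocks may matter.
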